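\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Sharp growth factors for the step sizes of\\ proximal extrapolated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal extrapolated gradient method with extrapolation parameter $\delta$ computes its step size from two consecutive values of the operator. Chang, Liu, Bai and Yang let this step grow by a factor of up to $1+1/\delta$, but only during finitely many iterations. We determine exactly which growth factors $\phi$ can be kept forever, provided that the safety constant of the rule is small enough. For monotone variational inequalities in Hilbert space the condition is $\phi<2\delta$ and $\phi\le1+1/\delta$. For composite convex minimization it is $\phi<2$ and $\phi\le1+1/\delta$. Outside these ranges, no value of the safety constant restores convergence. Without the proximal term, the two conditions become $\phi<2\delta$ and $\phi<1+\delta+\sqrt{1+\delta^2}$. The convergence results use neither linesearch nor global Lipschitz continuity. Their sharpness is shown by Lipschitz continuous examples in dimension at most five.
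\end{abstract}

\section{Introduction}

Given a real Hilbert space $\cH$, an operator $F:\cH\to\cH$ and a proper lower semicontinuous convex function $g:\cH\to\,]-\infty,+\infty]$, we study the variational inequality
\begin{equation}\label{vi}
\text{find } x^*\in\cH\quad\text{s.t.}\quad \ip{F(x^*)}{y-x^*}+g(y)-g(x^*)\ge0,\quad\forall y\in\cH.
\end{equation}
When $F=\nabla f$ with $f$ convex, this is the problem of minimizing $f+g$. When $g=0$, it is the equation $F(x)=0$. Our standing assumptions are:

\smallskip
\textbf{(A1)} the solution set $\cS$ of \eqref{vi} is nonempty;

\textbf{(A2)} $F$ is monotone;

\textbf{(A3)} $F$ is Lipschitz continuous on bounded sets.
\smallskip

The proximal extrapolated gradient method (PEG) uses one value of $F$ and one proximal step per iteration:
\begin{equation}\label{peg}
y_n=x_n+\delta(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{\lambda_ng}(x_n-\lambda_nF(y_n)).
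\end{equation}
It originates in Malitsky's reflected gradient method \cite{M15}, where $\delta=1$, and in its linesearch versions \cite{M18}. Since $y_n$ does not depend on $\lambda_n$, the step size can be computed explicitly by
\begin{equation}\label{rule}
\lambda_n=\min\left\{\phi\lambda_{n-1},\ \frac{\alpha\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|},\ \widehat\lambda\right\}.
\end{equation}
We call $\phi\ge1$ the growth factor and $\alpha>0$ the safety constant. Yang and Liu \cite{YL} used $\phi=1$, in which case a step size that has become small never recovers. Chang, Liu, Bai and Yang \cite{CLBY} extended the method to $\delta>(\sqrt5-1)/2$ and allowed growth factors up to $1+1/\delta$, which worked well in their experiments. To prove convergence, however, they reset $\phi$ to $1$ after a prescribed iteration $n_0$, and they give no rule for choosing $n_0$. The recent adaptive reflected method of Shehu \cite{Sh} similarly requires growth factors $1+\omega_n$ with $\sum_n\omega_n<\infty$.

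Several related methods allow the step size to keep growing. For convex minimization, Malitsky and Mishchenko \cite{MM20} use the bound
\[
\lambda_n/\lambda_{n-1}\le\sqrt{1+\lambda_{n-1}/\lambda_{n-2}},
\]
and Latafat, Themelis and Patrinos \cite{LTP} obtain similar bounds that permit a sustained ratio arbitrarily close to $2$. For variational inequalities there are the adaptive golden ratio algorithms \cite{M20,STV}, the fully adaptive scheme of Chang \cite{C19}, and the adaptive forward-reflected-backward method of Ou, Themelis and Latafat \cite{OTL}. The papers \cite{OTL,STV} also find the sharp range of their extrapolation or averaging parameter for constant steps, but their growth bounds are only shown to be sufficient. In the negative direction, \cite[Theorem 1]{MM24} shows that adaptive gradient descent can diverge if the growth bound is removed altogether. To our knowledge, the exact limit on growth has not been identified for any of these methods.

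In this paper we find this limit for PEG. Fix $\delta>0$. We call $\phi\ge1$ \emph{admissible} for a class of problems if there is $\alpha_0>0$ with the following property: for every $\alpha\in\,]0,\alpha_0]$, every problem in the class, and all $x_{-1}=x_0\in\cH$ and $\lambda_0,\widehat\lambda>0$, the iteration \eqref{peg}--\eqref{rule} converges weakly to a solution.

\begin{thm}\label{main}
For every $\delta>0$, the admissible growth factors are exactly those in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & $g=0$ & arbitrary $g$\\ \hline
$F$ monotone & $\phi<2\delta$ & $\phi<2\delta$ and $\phi\le1+1/\delta$\\ \hline
$F=\nabla f$, $f$ convex & $\phi<1+\delta+\sqrt{1+\delta^2}$ & $\phi<2$ and $\phi\le1+1/\delta$\\ \hline
\end{tabular}
\end{center}
In the last column, if $\phi$ is not admissible, then for every $\alpha>0$ the iteration fails on some problem of the class.
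\end{thm}

Thus the factor $1+1/\delta$ of \cite{CLBY}, which enters there through a telescoping sum, is the true limit when $\delta>1$, and for small $\alpha$ no reset is needed. When $\delta\le1$ the same factor is too large, even for composite minimization. This includes the value $\delta=0.73$ that performed best in \cite{CLBY}. Moreover, with a general proximal term no choice of $\delta$ allows the step size to double, whereas for $g=0$ a large $\delta$ allows any prescribed growth factor.

Section \ref{sec:pre} collects some standard facts. Section \ref{sec:peg} proves that the conditions in Theorem \ref{main} are sufficient and gives convergence rates. Section \ref{sec:sharp} proves that they are necessary, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

For $x,y\in\dom g$, put
\[
\Phi(x,y)=\ip{F(x)}{y-x}+g(y)-g(x).
\]
The function $\Phi(x,\cdot)$ is convex, and it is nonnegative when $x\in\cS$. We regard $\bC$ as the Euclidean plane, with $\ip uv=\operatorname{Re}(u\bar v)$.

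\begin{fact}[\cite{BC}]\label{f:prox}
We have $p=\prox_{\lambda g}(x)$ if and only if $(x-p)/\lambda\in\partial g(p)$. The operator $F+\partial g$ is maximally monotone and its set of zeros is $\cS$. In particular, if $z_n\in(F+\partial g)(x_n)$ and $z_n\to0$, then every weak sequential cluster point of $\{x_n\}$ lies in $\cS$.
\end{fact}

\begin{fact}[\cite{Op,BC}]\label{f:opial}
If $\{\|x_n-\bar x\|\}$ converges for each $\bar x\in\cS$ and all weak sequential cluster points of $\{x_n\}$ lie in $\cS$, then $\{x_n\}$ converges weakly to a point of $\cS$.
\end{fact}

\begin{fact}\label{f:ramp}
Let $v,\bar y\in\bR^d$ and $E\subset\bR^d$ satisfy $\sup_{y\in E}\ip vy<\ip v{\bar y}$. There is a convex function $\chi$ with Lipschitz continuous gradient such that $\nabla\chi=0$ on $E$, $\nabla\chi(\bar y)=v$, and $\chi(y)-\max\{\ip vy,0\}$ is bounded.
\end{fact}

For Fact \ref{f:ramp}, take $\chi(y)=\sigma(\ip vy)$, where $\sigma'$ rises linearly from $0$ to $1$ between the two numbers in the hypothesis and is constant on either side.

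\section{Proximal Extrapolated Gradient Method with Persistent Growth}\label{sec:peg}

The method below is \cite[Algorithm 2]{CLBY} with a constant growth factor, without the reset at $n_0$ and without the correction step.

\medskip\hrule
\begin{algo}[PEG with persistent growth]\label{alg}\mbox{}
\begin{description}
\item[Step 0.] Choose $\delta,\alpha,\lambda_0,\widehat\lambda>0$, $\phi\ge1$ and $x_0\in\cH$. Put $x_{-1}=y_0=x_0$, $x_1=\prox_{\lambda_0g}(x_0-\lambda_0F(x_0))$ and $n=1$.
\item[Step 1.] Compute $y_n$ by \eqref{peg} and $\lambda_n$ by \eqref{rule}, where a quotient with zero denominator is $+\infty$.
\item[Step 2.] Compute $x_{n+1}$ by \eqref{peg}, increase $n$ by one and go to Step 1.
\end{description}
\end{algo}
\hrule\medskip

Write $F_n=F(y_n)$ and $d_n=x_n-x_{n-1}$, so that $d_0=0$. For $n\ge1$, let
\begin{gather*}
\rho_n=\frac{\lambda_n}{\lambda_{n-1}},\qquad e_n=\lambda_n(F_n-F_{n-1}),\qquad \xi_n=-\frac{d_n}{\lambda_{n-1}}-F_{n-1}\in\partial g(x_n),\\
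q_n=-\lambda_n(F_n+\xi_n)=\rho_nd_n-e_n,\qquad r_n=\phi\|d_n\|\|e_n\|+\|e_n\|^2.
\end{gather*}
We also put $\beta=(1+2\delta)\alpha$ and $\Sigma_N=\sum_{n=1}^N\|d_n\|^2$. Rule \eqref{rule} gives
\begin{equation}\label{two}
0<\rho_n\le\phi,\qquad \|e_n\|\le\alpha\|(1+\delta)d_n-\delta d_{n-1}\|.
\end{equation}

\begin{rem}\label{r:steps}
If $\{y_n\}$ lies in a set on which $F$ is $L$-Lipschitz, induction gives $\min\{\lambda_0,\widehat\lambda,\alpha/L\}\le\lambda_n\le\widehat\lambda$ for $n\ge1$. This section uses only these bounds and \eqref{two}. Hence we may replace $\phi$ by a larger number in the analysis, and the results also hold for variable factors $\phi_n\in[1,\phi]$.
\end{rem}

\subsection{Convergence Analysis}

The first lemma turns the bound on growth into a descent term.

\begin{lem}\label{l:growth}
Let $I_n=\ip{q_n}{\phi d_n-q_n}$. For $n\ge1$ and $\theta\ge1$, we have $I_n\ge-r_n$ and
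\begin{equation}\label{growth}
\|q_n\|^2-\theta\phi\ip{q_n}{d_n}\le\theta r_n-(\theta-1)\|d_{n+1}\|^2.
\end{equation}
Moreover,
\begin{equation}\label{sums}
\sum_{n=1}^N\|e_n\|^2\le\beta^2\Sigma_N,\qquad\sum_{n=1}^Nr_n\le\beta(\beta+\phi)\Sigma_N.
\end{equation}
\end{lem}
\begin{proof}
Since $0<\rho_n\le\phi$,
\[
I_n=\rho_n(\phi-\rho_n)\|d_n\|^2+(2\rho_n-\phi)\ip{d_n}{e_n}-\|e_n\|^2\ge-r_n.
\]
Next, $q_n-d_{n+1}=\lambda_n(\xi_{n+1}-\xi_n)$. Monotonicity of $\partial g$ gives $\ip{q_n-d_{n+1}}{d_{n+1}}\ge0$, and so $\|d_{n+1}\|\le\|q_n\|$. The left side of \eqref{growth} equals $-\theta I_n-(\theta-1)\|q_n\|^2$, which proves \eqref{growth}. The first bound in \eqref{sums} follows from \eqref{two} and Minkowski's inequality. The second then follows from the Cauchy--Schwarz inequality.
\end{proof}

Each convergence theorem below is reduced to the following criterion.

\begin{lem}\label{l:crit}
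Let $0\le a'<a$. Suppose that for each $\bar x\in\cS$ there are nonnegative sequences $\{R_n\}$ and $\{\varepsilon_n\}$ such that, for all $n,N\ge2$,
\begin{equation}\label{crit}
\|x_{n+1}-\bar x\|^2+R_{n+1}\le\|x_n-\bar x\|^2+R_n-a\|d_{n+1}\|^2+\varepsilon_n,\qquad\sum_{n=2}^N\varepsilon_n\le a'\Sigma_N.
\end{equation}
Then $\{x_n\}$ is bounded, $\inf_n\lambda_n>0$, and both $d_n$ and $z_n:=F(x_n)+\xi_n$ are square summable. If also $R_n\to0$ for each $\bar x$, then $\{x_n\}$ converges weakly to a point of $\cS$.
\end{lem}
\begin{proof}
Summing \eqref{crit} gives
\[
\|x_{N+1}-\bar x\|^2+(a-a')\Sigma_{N+1}\le\|x_2-\bar x\|^2+R_2+a\Sigma_2.
\]
Thus $\{x_n\}$ and $\{y_n\}$ are bounded and $\sum_n\|d_n\|^2<\infty$. Let $L$ be a Lipschitz constant of $F$ on a ball containing both sequences. By Remark \ref{r:steps}, $\inf_n\lambda_n>0$. Hence $\|z_n\|\le\|q_n\|/\lambda_n+L\delta\|d_n\|$ is square summable, by \eqref{two} and \eqref{sums}. Since $\sum_n\varepsilon_n<\infty$, the sequence $\|x_n-\bar x\|^2+R_n$ converges. Facts \ref{f:prox} and \ref{f:opial} now give the last assertion.
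\end{proof}

For a general monotone operator we use a form of the basic estimate of \cite{M18} and \cite[Lemma 3]{CLBY}.

\begin{lem}\label{l:basic}
For $x\in\dom g$ and $n\ge2$,
\begin{equation}\label{basic}
\|x_{n+1}-x\|^2-\|x_n-x\|^2+2\lambda_n\big[(1+\delta)\Phi(x,x_n)-\delta\Phi(x,x_{n-1})\big]\le\|q_n\|^2-2\delta\ip{q_n}{d_n}.
\end{equation}
\end{lem}
\begin{proof}
Apply the subgradient inequality for $\xi_{n+1}$ at $x$, and for $\xi_n$ at $x_{n+1}$ and at $x_{n-1}$, with weights $1$, $1$ and $\delta$. The sum is
\[
g(x)+\delta g(x_{n-1})-(1+\delta)g(x_n)\ge\ip{\xi_{n+1}}{x-x_{n+1}}+\ip{\xi_n}{x_{n+1}-y_n}.
\]
After multiplication by $\lambda_n$, the right side becomes
\[
\ip{d_{n+1}}{x_{n+1}-x}-\ip{q_n}{d_{n+1}-\delta d_n}+\lambda_n\ip{F_n}{y_n-x}.
\]
By (A2), $\ip{F_n}{y_n-x}\ge\ip{F(x)}{y_n-x}$. It remains to use
\begin{equation}\label{square}
2\ip{d_{n+1}}{x_{n+1}-x}-2\ip{q_n}{d_{n+1}}\ge\|x_{n+1}-x\|^2-\|x_n-x\|^2-\|q_n\|^2,
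\end{equation}
whose two sides differ by $\|d_{n+1}-q_n\|^2$.
\end{proof}

\begin{thm}\label{t:mono}
Let $\phi<2\delta$ and
\begin{equation}\label{alpha}
\beta(\beta+\phi)<1-\frac{\phi}{2\delta},\qquad\text{where }\beta=(1+2\delta)\alpha.
\end{equation}
If $\phi\le1+1/\delta$ or $g=0$, then Algorithm \ref{alg} converges weakly to a solution of \eqref{vi}.
\end{thm}
\begin{proof}
Let $\bar x\in\cS$, $\theta=2\delta/\phi$ and $R_n=2\delta\lambda_n\Phi(\bar x,x_{n-1})\ge0$. We have
\[
R_{n+1}\le2(1+\delta)\lambda_n\Phi(\bar x,x_n).
\]
This is clear if $\phi\le1+1/\delta$. If $g=0$, then $F(\bar x)=0$ and both sides vanish. Therefore \eqref{basic} and Lemma \ref{l:growth} give \eqref{crit} with
\[
a=\theta-1,\qquad\varepsilon_n=\theta r_n,\qquad a'=\theta\beta(\beta+\phi).
\]
Condition \eqref{alpha} says that $a'<a$. By monotonicity and Lemma \ref{l:crit}, $0\le\Phi(\bar x,x_n)\le\ip{z_n}{x_n-\bar x}\to0$. Thus $R_n\to0$, and the same lemma gives weak convergence.
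\end{proof}

When $F$ is a gradient, function values provide further descent. We combine them with distances as in \cite{MM20,LTP}. The additional difficulty is that $f$ is linearized at $y_n$, where $g$ may be infinite.

\begin{thm}\label{t:comp}
Let $F=\nabla f$ with $f$ convex, $\phi<2$ and $\phi\le1+1/\delta$. There is $\alpha_0=\alpha_0(\delta,\phi)>0$ such that Algorithm \ref{alg} converges weakly to a minimizer of $f+g$ whenever $\alpha\le\alpha_0$.
\end{thm}
\begin{proof}
For $\delta\ge1$ this follows from Theorem \ref{t:mono}. Let $\delta<1$. By Remark \ref{r:steps} we may assume $\phi>1$. Put $\gamma=\delta/(1+\delta)$ and $c=2/(\phi-1)$. Then $\gamma\phi<1$, $c>\phi$ and $c+2=c\phi$.

Let $\ell_n(x)=f(y_n)+\ip{F_n}{x-y_n}$ and $D_n=(f-\ell_n)(x_n)\ge0$. The convex function $f-\ell_n$ vanishes at $y_n$, and $x_n=(1-\gamma)y_n+\gamma x_{n-1}$. Since $\ell_{n-1}(y_n)\le\ell_n(y_n)$, we get
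\[
D_n\le\gamma\big[D_{n-1}+(\ell_{n-1}-\ell_n)(x_{n-1})\big]\le\gamma D_{n-1}+\delta\ip{F_n-F_{n-1}}{d_n}.
\]
Hence $\lambda_nD_n\le\gamma\phi\lambda_{n-1}D_{n-1}+\delta r_n$. As $D_0=0$, it follows that
\begin{equation}\label{breg}
\sum_{n=1}^N\lambda_nD_n\le\frac{\delta}{1-\gamma\phi}\sum_{n=1}^Nr_n.
\end{equation}

Let $\bar x\in\cS$ and $B_n=(f+g)(x_n)-(f+g)(\bar x)\ge0$. The convex function $\ell_n+g$ lies below $f+g$. It has the subgradient $-d_{n+1}/\lambda_n$ at $x_{n+1}$ and the subgradient $-q_n/\lambda_n$ at $x_n$. Test the first at $\bar x$ and the second at $x_{n+1}$, and use \eqref{square}. This gives
\[
\|x_{n+1}-\bar x\|^2-\|x_n-\bar x\|^2+2\lambda_n(B_n-D_n)\le\|q_n\|^2.
\]
Testing the second at $x_{n-1}$ gives $\lambda_n(B_n-D_n-B_{n-1})\le-\ip{q_n}{d_n}$. Add $c$ times this inequality to the previous one. Since $(c+2)\lambda_n\ge c\lambda_{n+1}$, Lemma \ref{l:growth} with $\theta=c/\phi>1$ yields the first inequality in \eqref{crit}, with
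\[
R_n=c\lambda_nB_{n-1},\qquad a=\theta-1,\qquad\varepsilon_n=\theta r_n+c\phi\lambda_nD_n.
\]
By \eqref{sums} and \eqref{breg}, the second holds with $a'=\big(\theta+\frac{c\phi\delta}{1-\gamma\phi}\big)\beta(\beta+\phi)$. This is less than $a$ for small $\alpha$. Finally, $0\le B_n\le\ip{z_n}{x_n-\bar x}\to0$, so Lemma \ref{l:crit} completes the proof.
\end{proof}

When $g=0$, the objective can be measured at $y_n$ itself, and this permits faster growth.

\begin{thm}\label{t:smooth}
Let $g=0$, $F=\nabla f$ with $f$ convex, and $\phi<1+\delta+\sqrt{1+\delta^2}$. There is $\alpha_0=\alpha_0(\delta,\phi)>0$ such that Algorithm \ref{alg} converges weakly to a minimizer of $f$ whenever $\alpha\le\alpha_0$.
\end{thm}
\begin{proof}
By Remark \ref{r:steps} we may assume $\phi>\max\{1,\delta\}$. Put $c=2/(\phi-1)$ and $\theta=c\delta+c(\phi-\delta)/\phi^2$. Then $\theta\ge c\delta$ and
\[
\theta-1=\frac{(\phi+1)\,[\,2(1+\delta)\phi-2\delta-\phi^2\,]}{\phi^2(\phi-1)}>0.
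\]
Here $q_n=d_{n+1}=-\lambda_nF_n$. For $\bar x\in\cS$ and $B_n=f(y_n)-f(\bar x)$, convexity gives
\begin{align*}
\|x_{n+1}-\bar x\|^2-\|x_n-\bar x\|^2+2\lambda_nB_n&\le\|d_{n+1}\|^2-2\delta\ip{d_{n+1}}{d_n},\\
\lambda_n(B_n-B_{n-1})&\le-\ip{d_{n+1}}{(1+\delta)d_n-\delta d_{n-1}}.
\end{align*}
Add $c$ times the second inequality to the first and use $c+2=c\phi$. We obtain
\[
\|x_{n+1}-\bar x\|^2+c\lambda_{n+1}B_n\le\|x_n-\bar x\|^2+c\lambda_nB_{n-1}+Q_n,
\]
where $Q_n=\|d_{n+1}\|^2-c(1+\delta\phi)\ip{d_{n+1}}{d_n}+c\delta\ip{d_{n+1}}{d_{n-1}}$. With $J_n=\ip{\phi d_n-d_{n+1}}{\phi d_{n-1}-d_n}$, expansion shows that
\[
Q_n=-(\theta-1)\|d_{n+1}\|^2-\theta I_n+c\delta I_{n-1}-\frac{c\delta}{\phi}J_n.
\]
Since $\phi d_n-d_{n+1}=(\phi-\rho_n)d_n+e_n$, we also have
\[
J_n=(\phi-\rho_n)I_{n-1}+\ip{e_n}{\phi d_{n-1}-d_n}\ge-\phi r_{n-1}-\phi\|e_n\|(\|d_{n-1}\|+\|d_n\|).
\]
Using $I_n+r_n\ge0$ and $\theta\ge c\delta$, we arrive at \eqref{crit} with $a=\theta-1$ and
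\begin{gather*}
R_n=c\lambda_nB_{n-1}+c\delta(I_{n-1}+r_{n-1}),\\
\varepsilon_n=\theta r_n+c\delta\|e_n\|(\|d_{n-1}\|+\|d_n\|),\qquad a'=\theta\beta(\beta+\phi)+2c\delta\beta.
\end{gather*}
For small $\alpha$ we have $a'<a$. Lemma \ref{l:crit} then gives $d_n\to0$ and $F_n\to0$, so $0\le B_n\le\ip{F_n}{y_n-\bar x}\to0$. Thus $R_n\to0$, and weak convergence follows.
\end{proof}

\subsection{Convergence Rates}

In Theorems \ref{t:mono}--\ref{t:smooth} the residuals $z_n\in(F+\partial g)(x_n)$ are square summable, so $\min_{n\le N}\|z_n\|=o(N^{-1/2})$. The averaging argument of \cite{M18,CLBY} also gives an ergodic rate.

\begin{thm}
Let $\phi<2\delta$ and $\phi\le1+1/\delta$, and assume \eqref{alpha}. For $N\ge2$, put
\[
\Lambda_N=\delta\lambda_2+\sum_{n=2}^N\lambda_n,\qquad\hat x_N=\frac1{\Lambda_N}\Big((1+\delta)\lambda_2x_2+\sum_{n=3}^N\lambda_ny_n\Big).
\]
Then $\hat x_N\in\dom g$ and, for every $x\in\dom g$,
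\[
\Phi(x,\hat x_N)\le\frac{\|x_2-x\|^2+2\delta\lambda_2\Phi(x,x_1)+(2\delta/\phi-1)\Sigma_2}{2\Lambda_N}=O(1/N).
\]
\end{thm}
\begin{proof}
Let $w_n=(1+\delta)\lambda_n-\delta\lambda_{n+1}\ge0$ for $2\le n<N$, and $w_N=(1+\delta)\lambda_N$. Then $\sum w_n=\Lambda_N$ and $\sum w_nx_n=\Lambda_N\hat x_N$. Sum \eqref{basic} over $2\le n\le N$. By Lemma \ref{l:growth} and \eqref{alpha}, the right sides add up to at most $(2\delta/\phi-1)\Sigma_2$. Hence $2\sum w_n\Phi(x,x_n)$ is at most the numerator above. Jensen's inequality and $\inf_n\lambda_n>0$ finish the proof.
\end{proof}

\section{Further Discussion: Sharpness of the Growth Factors}\label{sec:sharp}

We now construct problems on which Algorithm \ref{alg} fails. In the three main examples, the step size grows by the factor $\phi$ until $y_n$ reaches a region where $F$ changes rapidly. Rule \eqref{rule} then cuts the step size, and the pattern repeats. For $\phi>1$ we write
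\[
b=1-1/\phi,\qquad h=1+\delta b.
\]

By an \emph{orbit} we mean a bounded sequence $\{x_n\}_{n\in\mathbb Z}$, with periodic step sizes $\lambda_n>0$, that satisfies \eqref{peg} and \eqref{rule} for all $n\in\mathbb Z$ and all $\widehat\lambda\ge\max_n\lambda_n$. An orbit need not satisfy $x_{-1}=x_0$. The next lemma supplies this initial condition at the cost of one dimension.

\begin{lem}\label{l:start}
Suppose that a problem $(F,g)$ on $\bR^d$, with $F$ Lipschitz continuous, has an orbit with $\lambda_2=\phi\lambda_1$. Then there is a problem $(\tilde F,\tilde g)$ on $\bR^{d+1}$ satisfying {\rm(A1)--(A3)} on which Algorithm \ref{alg}, for a suitable initial point and initial step, generates $(x_n,0)$ for all $n\ge1$. Here $\tilde g(x,w)=g(x)$, and $\tilde F$ is Lipschitz continuous. If $F$ is a gradient, so is $\tilde F$.
\end{lem}
\begin{proof}
Let $\xi_1=(x_0-x_1)/\lambda_0-F(y_0)\in\partial g(x_1)$ and $x^*\in\cS$. Put $\ell_*=\lambda_1/\min\{\phi,\alpha(1+\delta)\}$. For $\ell\in[\ell_*/2,2\ell_*]$ and $W>0$, set
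\[
\tilde x_0=(x_0,W),\qquad v=\Big(\frac{x_0-x_1}{\ell}-\xi_1-F(x_0),\ \frac W\ell\Big).
\]
For large $W$, uniformly in $\ell$, Fact \ref{f:ramp} applies to $\bar y=\tilde x_0$ and
\[
E=\{(y_n,0):n\in\mathbb Z\}\cup\{(y_1,-\delta W),(x^*,0)\}.
\]
Let $\tilde F(x,w)=(F(x),0)+\nabla\chi(x,w)$. This operator is monotone, and $(x^*,0)$ is a solution.

Start at $\tilde x_0$ with step $\ell$. Then $\tilde x_1=(x_1,0)$, $\tilde y_1=(y_1,-\delta W)$ and $\tilde F(\tilde y_1)=(F(y_1),0)$. At $n=1$, the minimum of the first two entries in \eqref{rule} is continuous in $\ell$. As $W\to\infty$, it tends uniformly to $\ell\min\{\phi,\alpha(1+\delta)\}$. Hence, for large $W$, some $\ell$ makes it equal to $\lambda_1$, and then $\tilde x_2=(x_2,0)$. At $n=2$, the quotient in \eqref{rule} is at least its value on the orbit, so the rule returns $\phi\lambda_1=\lambda_2$. From then on the two iterations agree.
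\end{proof}

\subsection{Monotone Equations with $\phi\ge2\delta$}

For the operator $u\mapsto\mu u$ on $\bC$, one step of \eqref{peg} multiplies the vector $(u_n,u_n-u_{n-1})^T$ by $T(\lambda_n\mu)$, where
\[
T(s)=\begin{pmatrix}1-s&-\delta s\\-s&-\delta s\end{pmatrix}.
\]
A phase of geometric growth that ends with step size $1$ is therefore described by
\[
T_m(\mu)=T(\mu)T(\mu/\phi)\cdots T(\mu/\phi^m).
\]
We first show that a long phase of this kind need not contract, even for a strongly monotone operator.

\begin{lem}\label{l:psi}
Let $\phi\ge2\delta>1$. Then $T_m$ converges locally uniformly to a matrix $\left(\begin{smallmatrix}\Psi&0\\ \Delta&0\end{smallmatrix}\right)$ of entire functions. With $Y=\Psi+\delta\Delta$, we have
\begin{equation}\label{feq}
\Delta(\mu)=\Psi(\mu)-\Psi(\mu/\phi)=-\mu Y(\mu/\phi).
\end{equation}
Moreover, there are arbitrarily small $\mu_*\in\bC$ such that
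\[
\operatorname{Re}\mu_*>0,\qquad|\Psi(\mu_*)|=1,\qquad\Psi'(\mu_*)\ne0,\qquad Y(\mu_*)\ne Y(\mu_*/\phi).
\]
\end{lem}
\begin{proof}
The matrix $T(0)$ is an orthogonal projection. Thus $\|T(s)\|\le1+O(|s|)$ and $T(s)(T(s/\phi)-I)=O(|s|)$. It follows that $T_{m+1}-T_m=O(\phi^{-m})$ locally uniformly. The limit satisfies $T_\infty=T_\infty T(0)$ and $T_\infty(\mu)=T(\mu)T_\infty(\mu/\phi)$, which give its form and \eqref{feq}. In particular,
\[
\Psi(0)=Y(0)=1,\qquad\Psi'(0)=-1/b,\qquad Y'(0)=-1/b-\delta.
\]
So the last two requirements hold for all small $\mu_*\ne0$. The Taylor coefficients are real, and $0<\Psi(\omega)<1$ for small $\omega>0$. By continuity along the quarter circle from $\omega$ to $i\omega$, it suffices to show that $P(\omega):=|\Psi(i\omega)|^2>1$ for small $\omega>0$.

The function $P$ is even and real analytic. Put $Y_k=Y(i\omega/\phi^k)$. By \eqref{feq}, $\Delta(i\omega)$ is orthogonal to $Y_1$, and hence
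\begin{equation}\label{gain}
P(\omega)-P(\omega/\phi)=\omega^2\Big[|Y_1|^2-\frac{2\delta}{\phi}\ip{Y_1}{Y_2}\Big].
\end{equation}
As $\omega\to0$, the bracket tends to $1-2\delta/\phi$. It is therefore positive for small $\omega$ if $\phi>2\delta$. If $\phi=2\delta$, then \eqref{gain} shows that $P(\omega)=1+O(\omega^4)$. Consequently,
\[
|Y(i\omega)|^2=(1+\delta)P(\omega)-\delta P(\omega/\phi)+\delta(1+\delta)|\Delta(i\omega)|^2=1+\delta(1+\delta)\omega^2+O(\omega^4).
\]
Thus $|Y_1|>|Y_2|$ for small $\omega>0$, and the bracket is again positive. In both cases, iterating \eqref{gain} gives $P(\omega)>P(0)=1$.
\end{proof}

\begin{thm}\label{t:ex1}
Let $\phi\ge2\delta$. If $\delta\le1/2$, let $\alpha>0$ be arbitrary; otherwise assume $\alpha bh<1$. Then Algorithm \ref{alg} fails to converge to a solution on some problem with $g=0$ and $F$ monotone and Lipschitz continuous, in dimension at most four.
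\end{thm}
\begin{proof}
For $\delta\le1/2$ we use the familiar rotation $F(u)=iu$; compare \cite[Example 2.1]{OTL}. For any step sizes, $d_{n+1}$ is orthogonal to $y_n$, so
\[
|x_{n+1}|^2-|x_n|^2=|d_{n+1}|^2-2\delta\ip{d_{n+1}}{d_n}\ge\delta(|d_{n+1}|^2-|d_n|^2).
\]
Hence $|x_n|\ge|x_0|$ for all $n$, while the only solution is $0$.

Now let $\delta>1/2$. We construct an orbit in $\bC\times\bR$. Take $\mu_*$ from Lemma \ref{l:psi} with $|\mu_*|<\alpha$, and put $\nu=\Psi(\mu_*)$. Define step sizes of period $N=m+2$ by
\[
\lambda_0=\vartheta\phi^{-m},\qquad\lambda_n=\phi^{n-1-m}\quad(1\le n\le m+1),
\]
where $\vartheta>0$ will be chosen last. All limits below are taken as $m\to\infty$, uniformly for $\vartheta$ in any fixed compact subinterval of $]0,+\infty[$.

\emph{The complex coordinate.} Let $A=T_m(\mu)T(\lambda_0\mu)$. Then $\det(\nu I-A)$ tends, locally uniformly in $\mu$, to $\nu(\nu-\Psi(\mu))$, which has a simple zero at $\mu_*$. By Rouch\'e's theorem, for large $m$ the determinant has exactly one zero $\mu$ in a fixed small disc about $\mu_*$. This zero depends continuously on $\vartheta$ and tends to $\mu_*$. In particular, $\operatorname{Re}\mu>0$ and $|\mu|<\alpha$. The vector
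\[
(u_0,u_0-u_{-1})=(\nu-A_{22},A_{21})\to(\Psi(\mu_*),\Delta(\mu_*))
\]
is an eigenvector of $A$ for the eigenvalue $\nu$. It generates a solution of \eqref{peg} for $u\mapsto\mu u$ with $u_{n+N}=\nu u_n$. This solution is bounded because $|\nu|=1$. By \eqref{feq}, its extrapolated points $v_n=u_n+\delta(u_n-u_{n-1})$ satisfy
\begin{equation}\label{vlim}
v_{-1}\to Y(\mu_*/\phi),\qquad v_0\to Y(\mu_*),\qquad v_1\to\Psi(\mu_*).
\end{equation}

\emph{The real coordinate.} Let $S=\sum_{n=1}^{m+1}\lambda_n$, so that $S\to1/b$. Define an $N$-periodic sequence by $t_0=0$, $t_1=-S$ and $t_{n+1}=t_n+\lambda_n$ for $1\le n\le m+1$. Its extrapolated points $\tau_n$ satisfy
\[
\tau_1<\tau_2<\dots<\tau_N=\tau_0,\qquad\tau_0-\tau_{-1}=h,\qquad\tau_0-\tau_1=(1+\delta)S+\delta.
\]
Choose a nondecreasing Lipschitz function $\psi$ with $\psi=-1$ on $]-\infty,\tau_{-1}]$ and $\psi(\tau_0)=S/\lambda_0$. The operator $F(u,t)=(\mu u,\psi(t))$ is monotone and Lipschitz continuous, and it has a zero. For every $R>0$, the sequence $x_n=(Ru_n,t_n)$ satisfies \eqref{peg}.

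\emph{The step size rule.} For $2\le n\le m+1$ we have $\|F_n-F_{n-1}\|\le|\mu|\,\|y_n-y_{n-1}\|$ and $\lambda_n|\mu|<\alpha$. Thus \eqref{rule} returns $\phi\lambda_{n-1}=\lambda_n$. At $n=0$ we have $\lambda_0<\phi\lambda_{-1}$ for large $m$, and the rule returns $\lambda_0$ if
\[
R^2=\frac{(S+\lambda_0)^2-\alpha^2h^2}{(\alpha^2-\lambda_0^2|\mu|^2)\,|v_0-v_{-1}|^2}.
\]
By \eqref{vlim} and $\alpha bh<1$, the right side has a positive limit independent of $\vartheta$. We choose $R$ in this way. Then $\|y_1-y_0\|$ tends to some $\Gamma>0$ independent of $\vartheta$, and $\lambda_1\|F_1-F_0\|\to1/(b\vartheta)$. Therefore
\[
\frac1{\lambda_1}\min\left\{\phi\lambda_0,\frac{\alpha\|y_1-y_0\|}{\|F_1-F_0\|}\right\}\to\vartheta\min\{\phi,\alpha b\Gamma\}.
\]
The left side is continuous in $\vartheta$. For large $m$, it thus equals $1$ for some $\vartheta$, and the rule holds at $n=1$ too. The rotation $(u,t)\mapsto(\nu u,t)$ extends it to all $n$.

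We have obtained an orbit with $\lambda_2=\phi\lambda_1$ whose last coordinate is periodic and nonconstant. Lemma \ref{l:start} completes the proof.
\end{proof}

\subsection{Composite Minimization with $\phi\ge2$ or $\phi>1+1/\delta$}

The next example is built on a smoothed version of $|s+Mp|$ with $M$ large. The iterates approach $p=0$ from below, while the extrapolated points can have $p>0$. This keeps the gradient unchanged while the coordinate $s$ overshoots zero. A coordinate $t$ ends each phase of growth, and a coordinate $w$ sets the size of the cut.

\begin{thm}\label{t:ex2}
Let $\phi\ge2$ or $\phi>1+1/\delta$, and let $\alpha>0$. There is a problem on $\bR^5$, with $F=\nabla f$ Lipschitz continuous and $f$ convex, on which Algorithm \ref{alg} generates an eventually periodic sequence that does not converge.
\end{thm}
\begin{proof}
We treat the cases (a) $\phi\ge2$ and (b) $\phi>1+1/\delta$ together. In case (b), fix $r$ with $1/\phi<r<\delta/(1+\delta)$. We choose $\epsilon\in\,]0,1[$ small and then $m$ large, with $\phi^{-m}\le\epsilon^4$. Constants in $O(\cdot)$ depend only on $\delta$, $\phi$ and $r$.

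\emph{The iterates.} Let $N=m+1$ and $M=\epsilon^2\phi^m$. Let $\lambda_n=\phi^{n-m}$ for $0\le n\le m$, extended with period $N$. Put $\eta_1=4M$, $\eta_m=0$ and, for $2\le k<m$,
\[
\eta_k=1/M\quad\text{in case (a)},\qquad\eta_k=M(r/\phi)^k\quad\text{in case (b)}.
\]
Then $M\ge\eta_2\ge\dots\ge\eta_m$. For $1\le n\le N$, let $S_n=\sum_{k=n}^m\lambda_k$, and define $x_n=(s_n,p_n,t_n,0)$ by
\[
s_1=\frac{S_2}2-\lambda_1,\qquad s_n=S_n-\frac{S_2}2\ \ (n\ge2),\qquad p_n=-\sum_{k=n}^m\lambda_k\eta_k,\qquad t_n=-\epsilon S_n.
\]
Extend this by $x_{n+N}=Ux_n$, where $U(s,p,t,w)=(-s,-p,t,-w)$. Superscripts will denote coordinates. We have $s_n=O(1)$, $p_n=O(\epsilon^2)$ and
\[
x_0=(S_2/2,0,0,0),\qquad y_0=(S_2/2+\delta,0,\delta\epsilon,0).
\]

With $H\ge0$ to be chosen later, we prescribe the gradients
\begin{gather*}
G_0=\Big(\phi,\ 2M+\frac{|p_1|}{\lambda_0},\ \frac{\epsilon S_1}{\lambda_0},\ H\Big),\qquad G_1=(-1,-2M,-\epsilon,H),\\
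G_n=(1,M,-\epsilon,H)\quad(2\le n\le m),\qquad G_{n+N}=UG_n.
\end{gather*}

\emph{The function $g$.} The vectors $\xi_{n+1}=(x_n-x_{n+1})/\lambda_n-G_n$ are
\[
\xi_1=\xi_2=(0,-2M,0,-H),\qquad\xi_{n+1}=(0,-M-\eta_n,0,-H)\quad(2\le n\le m).
\]
For $1\le n\le N$, both $p_n$ and $\xi_n^p$ are nonpositive and nondecreasing in $n$. Hence there is an even convex function $g_0:\bR\to\bR$ with $g_0(0)=0$ and $\xi_n^p\in\partial g_0(p_n)$ for these $n$. Taking $n=N$ shows that $g_0(p)\ge M|p|$. Let $g(s,p,t,w)=g_0(p)$ if $w=0$, and $g=+\infty$ otherwise. Then $x_{n+1}=\prox_{\lambda_ng}(x_n-\lambda_nG_n)$ for all $n$.

\emph{The function $f$.} Let $a=(1,M,0,H)$. We claim that, for large $m$,
\begin{equation}\label{signs}
\ip a{y_1}<0,\qquad\ip a{y_n}>0\quad\text{for }n=0\text{ and }2\le n\le m.
\end{equation}
The case $n=0$ is clear. For $n=1$, we have $My_1^p=(1+\delta)Mp_1\le-4\epsilon^2M\to-\infty$. Let $2\le n\le m$. In case (a),
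\[
\ip a{x_n}=1-S_2/2>0,
\]
because $S_2<1/b\le2$. Since $\ip a{x_1}<0$, this gives $\ip a{y_n}\ge1-S_2/2>0$. In case (b), we have $|p_n|\le\epsilon^2r^n/(1-r)$ and $p_n-p_{n-1}\ge\epsilon^2r^{n-1}$. Hence
\[
My_n^p\ge\epsilon^4(\phi r)^m\Big(\delta-\frac r{1-r}\Big)\to+\infty.
\]
This proves \eqref{signs}.

Choose a Huber function $\sigma$, with $\sigma'(x)=\max\{-1,\min\{x/\omega,1\}\}$, where $\omega>0$ is smaller than all the numbers $|\ip a{y_n}|$. The function $f_0(y)=\sigma(\ip ay)-\epsilon y^t$ is convex and $U$-invariant. By \eqref{signs}, $\nabla f_0(y_n)=G_n$ for $2\le n\le m$. For $j=0,1$, the differences $v_j=G_j-\nabla f_0(y_j)$ are
\[
v_0=\Big(\phi-1,\ M+\frac{|p_1|}{\lambda_0},\ \epsilon+\frac{\epsilon S_1}{\lambda_0},\ 0\Big),\qquad v_1=(0,-M,0,2H).
\]

We check that $\ip{v_j}{y_j-y_k}>0$ whenever $k\not\equiv j\pmod{2N}$. If $k\not\equiv0\pmod N$, then $y_0^t-y_k^t\ge\epsilon$, and so
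\[
\lambda_0\ip{v_0}{y_0-y_k}\ge\epsilon^2-O(\epsilon^4)>0.
\]
Also $\ip{v_0}{y_0-y_N}=2(\phi-1)y_0^s>0$. For $j=1$, note that $y_1^p=-(1+\delta)|p_1|$, whereas
\[
|y_n^p|\le\max\{(1+\delta)|p_n|,\delta|p_{n-1}|\}<(1+\delta)|p_1|\qquad(2\le n\le N).
\]
Thus $y_1$ alone has the smallest $p$-coordinate, as required.

Fact \ref{f:ramp} now provides convex functions $\chi_0,\chi_1$ with $\nabla\chi_j(y_j)=v_j$ and with $\nabla\chi_j=0$ at all other $y_k$. Put
\[
f=f_0+\chi_0+\chi_0\circ U+\chi_1+\chi_1\circ U.
\]
This function is convex, its gradient is Lipschitz continuous, and $\nabla f(y_n)=G_n$ for all $n$. Since $v_0+Uv_0=(0,0,2v_0^t,0)$ and $v_0^t\ge\epsilon$, on $\{w=0\}$ we have
\[
f+g\ge|s+Mp|+M|p|+\epsilon|t|-\mathrm{const}.
\]
Hence $f+g$ has a minimizer.

\emph{The step size rule.} For $3\le n\le m$, we have $G_n=G_{n-1}$. For $n=1,2$, independently of $H$,
\begin{align*}
\lambda_1\|G_1-G_0\|&=O(\epsilon),&\|y_1-y_0\|&\ge|y_1^s-y_0^s|\ge\delta,\\
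\lambda_2\|G_2-G_1\|&=O(\epsilon^2),&\|y_2-y_1\|&\ge|y_2^t-y_1^t|\ge\delta\epsilon.
\end{align*}
For small $\epsilon$, rule \eqref{rule} therefore returns $\phi\lambda_{n-1}=\lambda_n$ for $1\le n\le m$. Finally, $\|y_0-y_{-1}\|\ge1$. The quantity $\lambda_0\|G_0-G_{-1}\|$ is $O(\epsilon)$ when $H=0$ and tends to infinity with $H$. Choose $H$ so that it equals $\alpha\|y_0-y_{-1}\|$. Then the rule holds at $n=0$, and by symmetry at all $n$.

This gives a nonconstant orbit of period $2N$ in $\bR^4$, and Lemma \ref{l:start} completes the proof.
\end{proof}

\subsection{Smooth Minimization with $\phi\ge1+\delta+\sqrt{1+\delta^2}$}

The last example uses overshooting on a function with linear pieces, an idea due to \cite{MM24} in the case of unrestricted growth.

\begin{thm}\label{t:ex3}
Let $\phi>1+\delta+\sqrt{1+\delta^2}$. For every sufficiently small $\alpha$, Algorithm \ref{alg} enters a nonconstant cycle on some problem on $\bR$ with $g=0$ and $F=f'$ Lipschitz continuous, $f$ convex. If $\phi=1+\delta+\sqrt{1+\delta^2}$, the same holds for a sequence of values $\alpha\to0$.
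\end{thm}
\begin{proof}
The inequality $\phi\ge1+\delta+\sqrt{1+\delta^2}$ is equivalent, for $\phi>1$, to $1/b\le2(1-\delta/\phi)$, with the same case of equality. Assume $(1+2\delta)\alpha h\le1$. For $K\ge1$, define
\[
\lambda_0=\frac{\alpha h}{K+1},\qquad s=K\lambda_0<\alpha h,\qquad\lambda_1=\min\Big\{\phi\lambda_0,\frac{\alpha(\delta+(1+\delta)s)}{K-1}\Big\}.
\]
We arrange that, for some $m\ge1$ and $S=\sum_{k=0}^m\phi^{-k}$,
\begin{equation}\label{huber}
\lambda_1=\phi^{-m},\qquad s+S<2(1-\delta/\phi).
\end{equation}
In the strict case, the second condition holds for small $\alpha$ and all $K,m$. The first can be met because $\lambda_1$ is positive, continuous in $K$, and tends to zero as $K\to\infty$. In the case of equality, take $K=1$ and $\alpha=2\phi^{-m-1}/h$ with $m$ large. Then $\lambda_1=\phi^{-m}$ and $s+S=\sum_{k=0}^{m+1}\phi^{-k}<1/b$.

Put $x_0=(s+S)/2$ and $x_1=x_0-s$. For $1\le n\le m+1$, let $\lambda_n=\phi^{n-1-m}$ and $x_{n+1}=x_n-\lambda_n$. Then $x_{m+2}=-x_0$, and we extend by $x_{n+m+2}=-x_n$ and $\lambda_{n+m+2}=\lambda_n$. We have
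\[
y_0=x_0+\delta,\qquad y_1=\frac{S-(1+2\delta)s}2>0,\qquad y_2>\dots>y_{m+1}=1-\frac\delta\phi-x_0>0,
\]
where the last inequality is \eqref{huber}. Thus $y_1,\dots,y_{m+1}\in\,]0,x_1[$ and $y_0>x_1$. Choose an odd nondecreasing Lipschitz function $F$ that equals $1$ at $x_1,y_1,\dots,y_{m+1}$ and equals $K$ at $y_0$. It is the derivative of a convex function minimized at $0$.

Now \eqref{peg} holds. So does \eqref{rule}, since $y_0-y_{-1}=h$, $y_0-y_1=\delta+(1+\delta)s$, and $F_n=F_{n-1}$ for $2\le n\le m+1$. Because $F(x_1)=F(y_1)=F(y_2)$, Algorithm \ref{alg} started at $x_1$ with step $\lambda_1$ follows this cycle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Sufficiency follows from Theorems \ref{t:mono}--\ref{t:smooth}, and necessity from Theorems \ref{t:ex1}--\ref{t:ex3}. For the last assertion, Theorems \ref{t:ex1} and \ref{t:ex2} cover every $\alpha$ unless $1<2\delta\le\phi<2$. In that case $bh<\frac12+\frac\delta4$, so Theorem \ref{t:ex1} covers $\alpha\le2/(1+2\delta)$. For larger $\alpha$, use the example of \cite[Section 4]{CLBY}: $F(x)=x$, $g=0$ and $\lambda_0=\alpha\le\widehat\lambda$. Then $\lambda_n=\alpha$ for all $n$. The resulting linear recursion has one characteristic root below $-1$ and one in $]0,1[$, so it diverges from $x_{-1}=x_0\ne0$.
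\end{proof}

\begin{rem}
The correction step of \cite{CLBY} reduces $\lambda_n$ whenever $\|x_{n+1}-x_n\|>\zeta_n$, and the choice of $\zeta_n$ recommended there is bounded below by a fixed $\zeta_{\min}>0$. This does not remove our bounded examples. Replacing $(F,g)$ by $(cF(\cdot/c),c^2g(\cdot/c))$ and $x_0$ by $cx_0$ multiplies the iterates by $c$ and leaves the step sizes unchanged. For small $c>0$ the correction is never activated. The examples do not conflict with the convergence theorem of \cite{CLBY}, in which growth stops at $n_0$.
\end{rem}

\section{Conclusions}\label{sec:con}

We have determined the admissible growth factors of PEG for four classes of problems and every $\delta>0$, including the boundary cases. The bound $2\delta$ is caused by rotation, while the bounds $2$ and $1+1/\delta$ are caused by the proximal term. Within the admissible range and for small $\alpha$, the step size may grow throughout the run, with no linesearch or correction.

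We have not determined the largest safety constant for an admissible pair $(\delta,\phi)$. For $\delta=1$ and $\phi=3/2$, for example, condition \eqref{alpha} allows $\alpha\le0.05$, which is much smaller than the constants available for nonincreasing steps. Finding the best $\alpha$ as a function of $\delta$ and $\phi$ remains open.

\end{document}
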